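# ZIGZAG AND ITS BREAKDOWN IN A PRE-CONDITIONED CQ ALGORITHM FOR THE SPLIT EQUALITY PROBLEM WITH INACTIVE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm of Guo, Shi, Ling and Chen for the split equality problem follows each line-search step by a self-adaptive step. We ask whether the first step destroys the zigzag of the second, when the relaxation parameter is 2 and the constraints are inactive. If the line search eventually returns a fixed value, it does not. The self-adaptive step sizes then approach a two-cycle in every Hilbert space, and in finite dimensions so do the residual directions. This extends Akaike's theorem to exact steps separated by any fixed filter. When the problem's operator has closed range, we also find a contraction factor that is attained under explicit conditions. The line search can, however, alternate forever. With the identity preconditioner, this happens for every finite-dimensional problem with at least three distinct nonzero singular values, for a set of parameters of positive measure and an open set of starting points. These runs do not zigzag, and they are strictly faster than with any two-periodic choice of the second step size. The proof uses a hidden area-preserving structure and KAM theory.

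*2020 Mathematics Subject Classification.* 47J25, 65F10, 65K05, 37J40.

*Key words and phrases.* Split equality problem, line search, self-adaptive step size, zigzag, elliptic fixed point.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be closed convex sets, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. The split equality problem (SEP) of Moudafi [12] is to
$$\text{find } x\in C,\ y\in Q \text{ with } Ax=By. \tag{1.1}$$
With $H=H_1\times H_2$, $S=C\times Q$ and $U=[A,-B]$, it asks for a point of $S\cap\ker U$.

Two step-size rules for CQ-type methods avoid operator norms. One is the line search used by Qu and Xiu [15]. The other is the self-adaptive rule of López et al. [11], which goes back to Polyak [13]. Algorithm 1 of Guo, Shi, Ling and Chen [8] takes one step of each kind per iteration, in the metric of a preconditioner $G$. Their experiments use the relaxation parameter $\beta_n=2$. For this value, if the constraints are inactive, the self-adaptive step is exact: it minimizes the $G$-distance to $\ker U$ along the search line.

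Exact steps, used alone, zigzag between two limiting directions. This was proved for steepest descent by Akaike [1]; see also Forsythe [6]. Pronzato, Wynn and Zhigljavsky [14] treated a family of exact rules, also in Hilbert spaces, and Huang et al. [9] obtained further results of this kind.

Mixing different steps is a known remedy. Dai and Yuan [4] alternate two exact rules and obtain superlinear convergence in the plane. Gonzaga and Schneider [7] insert short steps. One fixed step between exact steps also arises in restarted Anderson acceleration, where the analysis of the symmetric case by Krzysik, De Sterck and Smith [10] rests partly on conjecture. These results do not cover a backtracking step, which depends discontinuously on the iterate.

This suggests a question about the algorithm of [8]: *does its line-search step break the zigzag of its self-adaptive step?* For $\beta_n=2$ and inactive constraints, we prove the following.

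- A line search that settles on one value never breaks the zigzag (Theorems 3.2 and 3.3). The step sizes approach a two-cycle in any Hilbert space, and the directions do so when the spectrum is finite. The converse holds for finite spectra if the line-search steps are short and three eigencomponents survive.
- If $U$ has closed range, each iteration contracts by an explicit factor, which is attained under explicit conditions (Theorem 3.4). This factor is worse than the one guaranteed by two self-adaptive steps.
- For $G=I$ and every finite spectrum with at least three points, the line search can alternate between two values on an open set of starting points (Theorem 3.7). This occurs for a set of parameters of positive measure. The self-adaptive steps then oscillate around the optimal Chebyshev pair and outperform it.

To our knowledge, neither the two-cycle theorem with a general filter nor the last phenomenon has been established before.

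Sect. 2 collects two stability lemmas. Sect. 3 recalls the algorithm and proves the results. Sect. 4 works out an example, and Sect. 5 concludes.

## 2. Preliminaries

Let $G$ be a bounded self-adjoint operator on $H$ whose spectrum has minimum $\lambda_{\min}(G)>0$. Put $D=G^{-1}$ and $\|u\|_G^2=\langle u,Gu\rangle$. We write $P_S^G$ for the projection onto $S$ in this norm, and $\Delta(u)$ for the $G$-distance from $u$ to $\ker U$.

Assume $U\ne0$, and define
$$K=UDU^*\ \text{ on }\ X=\overline{\operatorname{ran}U},\qquad L=\|K\|\le \|U\|^2/\lambda_{\min}(G).$$
The operator $K$ is self-adjoint, positive and injective. For $z\in\ker U$ and $r=Uu$,
$$\|u-tDU^*r-z\|_G^2=\|u-z\|_G^2-2t\|r\|^2+t^2\langle r,Kr\rangle. \tag{2.1}$$
If $K$ is invertible, as it is when its spectrum is finite, then $U$ maps $H$ onto $X$. In that case $DU^*K^{-1}r$ is the component of $u$ that is $G$-orthogonal to $\ker U$, so
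$$\Delta(u)^2=\langle r,K^{-1}r\rangle. \tag{2.2}$$

**Definition 2.1.** (i) A fixed point of a map is *stable* if, for each neighbourhood of it, all forward orbits that start close enough stay in that neighbourhood.

(ii) An angle $\varphi$ is *Diophantine* if there are $c,N>0$ with $|e^{in\varphi}-1|\ge cn^{-N}$ for all $n\ge1$. Almost every angle is Diophantine.

**Lemma 2.2** (Rüssmann [16]; Herman, see [5]). *Let $\Phi$ be a real-analytic area-preserving map defined near a fixed point in the plane. If its derivative there has eigenvalues $e^{\pm i\varphi}$ with $\varphi$ Diophantine, then the fixed point is stable.*

The lemma applies equally to $\Phi^{-1}$. The next one is a version of the reduction principle of centre manifold theory [3].

**Lemma 2.3.** *Let $\Psi=(\Psi_1,\Psi_2)$ be a $C^1$ map near the origin of $\mathbb R^p\times\mathbb R^k$ that fixes the origin and satisfies $|\Psi_2(\xi,y)|\le\kappa|y|$, where $0<\kappa<1$. Put $\Phi=\Psi_1(\cdot,0)$. Suppose that $\Phi'(0)$ is an isometry for some Euclidean norm, and that $0$ is stable for $\Phi$ and $\Phi^{-1}$.*

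*Then for each neighbourhood $V$ of $0\in\mathbb R^p$ there is $\varepsilon>0$ with the following property. If $|y_0|<\varepsilon|\xi_0|<\varepsilon^2$, then the orbit $(\xi_n,y_n)$ satisfies $|y_n|\le\kappa^n|y_0|$, and $\xi_n$ stays in a compact subset of $V\setminus\{0\}$.*

*Proof.* Work in that norm and fix $\Lambda\in(1,1/\kappa)$. Cut off the nonlinear part of $\Phi$ outside a small closed ball $V_0\subset V$ centred at $0$. We may thus assume that $\Phi$ is a bijection of $\mathbb R^p$ and that $\Phi^{\pm1}$ are $\Lambda$-Lipschitz. For $\xi\in V_0$ and small $y$, we have $|\Psi_1(\xi,y)-\Phi(\xi)|\le M|y|$.

Put $\eta_n=\Phi^{-n}(\xi_n)$. As long as $\xi_0,\dots,\xi_n\in V_0$,
$$|\eta_{n+1}-\eta_n|\le M\Lambda^{n+1}\kappa^n|y_0|.$$
For small $\varepsilon$, summation gives $|\xi_0|/2\le|\eta_{n+1}|\le2|\xi_0|$. Stability for $\Phi$ then gives $\xi_{n+1}=\Phi^{n+1}(\eta_{n+1})\in V_0$, which closes the induction. Since $|\Phi^{-n}(\xi_n)|\ge|\xi_0|/2$, stability for $\Phi^{-1}$ keeps $\xi_n$ away from $0$. □

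## 3. Main results and convergence analysis

We recall the method of [8], with $\beta_n=2$.

**Algorithm 1.**

**Step 0.** Choose $u_0\in H$, $\sigma>0$, $\rho\in(0,1)$ and $\mu\in(0,\lambda_{\min}(G)/2)$.

**Step 1.** Put $v_n=P_S^G(u_n-\gamma_nDU^*Uu_n)$, where $\gamma_n$ is the largest of $\sigma,\sigma\rho,\sigma\rho^2,\dots$ for which
$$\gamma_n\|U^*U(v_n-u_n)\|\le\mu\|v_n-u_n\|. \tag{3.1}$$

**Step 2.** Put $u_{n+1}=P_S^G(v_n-\tau_nDU^*Uv_n)$, where $\tau_n=\|Uv_n\|^2/\|DU^*Uv_n\|_G^2$.

We assume throughout that **the constraints are inactive**: every point that is projected, including the trial points of the line search, already lies in $S$. The algorithm stops if $Uu_n=0$. The residuals $r_n=Uu_n$ and $w_n=Uv_n$ then satisfy
$$w_n=(I-\gamma_nK)r_n,\qquad r_{n+1}=(I-\tau_nK)w_n,\qquad \tau_n=\frac{\|w_n\|^2}{\langle w_n,Kw_n\rangle}. \tag{3.2}$$
For $G=I$, the test (3.1) reads
$$\gamma_n\,\ell(r_n)\le\mu,\qquad\text{where }\ \ell(r)^2=\frac{\langle r,K^3r\rangle}{\langle r,Kr\rangle}. \tag{3.3}$$
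We say that the line search *settles* if $\gamma_n$ is eventually constant. The run *zigzags* if $r_n/\|r_n\|$ converges along even $n$ and along odd $n$.

Let $\gamma_*$ be the largest number $\sigma\rho^j$, $j\ge0$, that does not exceed $\mu/\|U\|^2$. Note that $\gamma_*L<1/2$.

**Lemma 3.1.** *If $r_n\neq0$, then $\gamma_*\le\gamma_n<\|r_n\|^2/(2\langle r_n,Kr_n\rangle)$.*

*Proof.* The value $\gamma_*$ always passes (3.1). With $d=DU^*r_n$, the test gives
$$\gamma_n\|Kr_n\|^2=\gamma_n\langle U^*Ud,d\rangle\le\mu\|d\|^2<\tfrac12\|d\|_G^2=\tfrac12\langle r_n,Kr_n\rangle.$$
Now use $\langle r_n,Kr_n\rangle^2\le\|r_n\|^2\|Kr_n\|^2$. □

The constraints are inactive if $S=H$. They are also inactive if $u_0$ is close enough to a solution $z$ in the interior of $S$. Indeed, by (2.1) and Lemma 3.1, the unconstrained iterates and trial points stay within $G$-distance $(1+\sigma L)\|u_0-z\|_G$ of $z$.

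Our statements on the existence of starting points refer to $S=H$. Since the recursion is homogeneous, they carry over to every neighbourhood of an interior solution.

We begin with a two-cycle theorem for an arbitrary fixed filter. For $b\equiv1$ it is the classical result [1, 6, 14], and the monotonicity argument that opens the proof follows Forsythe [6].

**Theorem 3.2.** *Let $K$ be any bounded self-adjoint operator on a real Hilbert space. Let $b$ be a continuous real function and put $F=b(K)$. Suppose that unit vectors $x_n$ and numbers $h_n>0$ satisfy*
$$h_nx_{n+1}=(a_nI-K)Fx_n,\qquad a_n=\frac{\langle Fx_n,KFx_n\rangle}{\|Fx_n\|^2}\qquad(n\ge0).$$

(1) *The sequence $\{h_n\}$ is nondecreasing and bounded, and*
$$\sum_n\|x_{n+2}-x_n\|^2<\infty,\qquad\sum_n|a_{n+2}-a_n|<\infty.$$

(2) *If $K$ has finite spectrum, then $\{x_{2n}\}$ and $\{x_{2n+1}\}$ converge.*

*Proof.* (1) The choice of $a_n$ gives $\langle x_{n+1},Fx_n\rangle=0$. Since $F$ is self-adjoint and commutes with $K$,
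$$h_{n+1}\langle x_{n+2},x_n\rangle=\langle x_{n+1},(a_{n+1}I-K)Fx_n\rangle=\langle x_{n+1},(a_nI-K)Fx_n\rangle=h_n.$$
So $\delta_n=x_{n+2}-x_n$ satisfies
$$\|\delta_n\|^2=2(h_{n+1}-h_n)/h_{n+1}. \tag{3.4}$$
Also $h_n\le2\|K\|\|Fx_n\|$. Hence $h_n$ increases to a finite limit $h$, the series $\sum\|\delta_n\|^2$ converges, and $\|Fx_n\|$ is bounded away from zero.

The vector $(a_nI-K)Fx_n=h_nx_{n+1}$ is orthogonal to both $Fx_n$ and $Fx_{n+2}$. Therefore
$$(a_n-a_{n+2})\|Fx_{n+2}\|^2=\langle Fx_{n+2},(a_nI-K)Fx_{n+2}\rangle=\langle F\delta_n,(a_nI-K)F\delta_n\rangle.$$
With (3.4), this gives
$$|a_{n+2}-a_n|=O(h_{n+1}-h_n), \tag{3.5}$$
and (1) follows.

Write $a=\lim a_{2n}$ and $\tilde a=\lim a_{2n+1}$, and put
$$q_n(\lambda)=(\lambda-a_n)(\lambda-a_{n+1}),\qquad q(\lambda)=(\lambda-a)(\lambda-\tilde a).$$
Let $\theta_n=h_nh_{n+1}$, $\theta=h^2$ and $\varepsilon_n=\theta-\theta_n\ge h(h-h_n)$. Then
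$$\theta_nx_{n+2}=F^2q_n(K)x_n. \tag{3.6}$$
By (3.5), $q_n-q$ is an affine function with coefficients $O(\varepsilon_n)$.

(2) In this part $n$ is even and large. Each eigencomponent is only multiplied by scalars. So $x_n=\sum_ix_{n,i}e_i$, with fixed orthonormal eigenvectors $e_i$ for distinct eigenvalues $\lambda_i$. Discard the components that eventually vanish, and write $b_i=b(\lambda_i)$ and
$$x_{n+2,i}=(1+\eta_{n,i})x_{n,i}.$$

Let $J=\{i:b_i^2q(\lambda_i)=\theta\}$. For $i\notin J$, the number $\eta_{n,i}$ has a nonzero limit, so $\delta_n\to0$ forces $x_{n,i}\to0$. For $i\in J$, (3.6) gives
$$\eta_{n,i}=\frac{\varepsilon_n+b_i^2(q_n-q)(\lambda_i)}{\theta_n}=\zeta_n\cdot g_i,\qquad g_i=\big(1,\ b_i^2,\ b_i^2(\lambda_i-a)\big). \tag{3.7}$$
Here $\zeta_n\in\mathbb R^3$ is $O(\varepsilon_n)$ and has first coordinate $\varepsilon_n/\theta_n$. In particular, these components have eventually constant signs. It remains to prove that $p_n=(x_{n,i}^2)_{i\in J}$ converges. This is clear if $\sum\varepsilon_n<\infty$, so assume that $\sum\varepsilon_n=\infty$.

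Every cluster point $p$ of $\{p_n\}$ is a probability vector. By the definition of $a_n$, it satisfies
$$\sum_ip_ig_i=(1,W(p),0),\qquad W(p):=\sum_ip_ib_i^2>0. \tag{3.8}$$
It has at least two positive entries, because $b_i^2(\lambda_i-a)\ne0$ on $J$.

Put $T_N=\sum_{n<N}\varepsilon_n/\theta_n$ and $Z_N=T_N^{-1}\sum_{n<N}\zeta_n$. The vectors $Z_N$ are bounded. Since $T_N\to\infty$ and $\varepsilon_n\to0$,
$$\log p_{N,i}=2T_N\big(Z_N\cdot g_i+o(1)\big).$$
Given a cluster point $p$, pass to a subsequence with $p_N\to p$ and $Z_N\to Z=(1,Z^{(2)},Z^{(3)})$. Then $Z\cdot g_i\le0$ on $J$, with equality where $p_i>0$. For any cluster point $p'$, (3.8) yields
$$1+Z^{(2)}W(p)=0\ge1+Z^{(2)}W(p').$$
Thus $W(p')\ge W(p)$. By symmetry, $W$ is constant on the cluster set. It follows that $Z\cdot g_i=0$ on the union $J_0$ of the supports of all cluster points.

So the vectors $g_i$, $i\in J_0$, lie in a plane. Any two of them are linearly independent, since they are distinct and have first coordinate 1. By compactness, there is $c>0$ such that, for every large $n$, at least two indices of $J_0$ have $p_{n,i}\ge c$. For these two indices, $|\eta_{n,i}|\le c^{-1/2}\|\delta_n\|$. By (3.7), $\eta_{n,i}=O(\|\delta_n\|)$ for all $i\in J_0$, and hence $\sum_n\eta_{n,i}^2<\infty$.

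Let $p,p'$ be cluster points. By (3.7) and (3.8), $\sum_i(p_i-p_i')\eta_{n,i}=0$. So the sequence
$$\sum_{i\in J_0}(p_i-p_i')\log p_{n,i}$$
has summable increments, and therefore a finite limit. Evaluate this limit along subsequences tending to $p$ and to $p'$. Its finiteness forces the two supports to coincide. On the common support we obtain
$$\sum_i(p_i-p_i')(\log p_i-\log p_i')=0,$$
so $p=p'$. Hence $\{x_{2n}\}$ converges, and the recursion gives the convergence of $\{x_{2n+1}\}$. □

We now apply this to Algorithm 1.

**Theorem 3.3.** *Consider a run of Algorithm 1 that does not terminate.*

(1) *Suppose that $\gamma_n=\gamma$ for $n\ge N$. Then $\tau_{2n}\to\tau$ and $\tau_{2n+1}\to\tilde\tau$ for some $\tau,\tilde\tau\in(0,\infty)$, and $\|r_{n+2}\|/\|r_n\|$ has a positive limit. If $K$ has finite spectrum, the run zigzags.*

(2) *Suppose in addition that $\gamma L\le1/2$. Let $\lambda_-<\lambda_+$ be the extreme points of the support of the spectral measure of $r_N$. Then the spectral measures of $r_n/\|r_n\|$ concentrate on $\{\lambda_-,\lambda_+\}$, and*
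$$\lim_{n\to\infty}\frac{\|r_{n+2}\|}{\|r_n\|}=(1-\gamma\lambda_\pm)^2(1-\tau\lambda_\pm)(1-\tilde\tau\lambda_\pm).$$

(3) *Suppose that $K$ has finite spectrum, that $\sigma L<1$, and that the components of $r_n$ in at least three eigenspaces never vanish. Then the run zigzags if and only if the line search settles.*

*Proof.* Put $x_n=r_n/\|r_n\|$ and $a_n=1/\tau_n$.

(1) Apply Theorem 3.2 to the tail of the run, with $b(\lambda)=1-\gamma\lambda$. We have $h_n^2\le\|KFx_n\|^2\le L\|F\|^2a_n$, so $a_n$ stays away from zero. Moreover, $\|r_{n+2}\|/\|r_n\|=\tau_n\tau_{n+1}\theta_n\to\tau\tilde\tau\theta$.

(2) Each $a_n$ lies strictly between $\lambda_-$ and $\lambda_+$, so both points remain in the support. If $b^2q>\theta$ at one of them, (3.6) would make the spectral mass near it unbounded. Hence $b^2q\le\theta$ at both.

By (3.6) and $\delta_n\to0$, every weak limit of the spectral measures is carried by
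$$Y=\{\lambda\in[\lambda_-,\lambda_+]:b(\lambda)^2q(\lambda)=\theta\}.$$
Limits along even $n$ annihilate $b(\lambda)^2(\lambda-a)$. So $Y$ has points on both sides of the interval between the roots of $q$. Since $\gamma L\le1/2$, the function $b^2q$ on $[0,L]$ decreases strictly to the left of this interval and increases strictly to its right. Thus $Y=\{\lambda_-,\lambda_+\}$, which gives both assertions.

(3) One direction is (1). For the other, let $x_{2n}\to x$ and $x_{2n+1}\to\tilde x$. By Lemma 3.1, $\gamma_n$ takes finitely many values. Suppose that two of them recur infinitely often. Passing to the limit in $\langle x_{n+1},(I-\gamma_nK)x_n\rangle=0$ gives
$$\langle\tilde x,x\rangle=\langle\tilde x,Kx\rangle=0.$$

Take a subsequence of even indices on which $\gamma_n=\gamma$ is constant. Along it, $a_n$ tends to some $a$, and $(aI-K)(I-\gamma K)x$ is a multiple of $\tilde x$. This vector is therefore orthogonal to $(aI-K)x$. Since $I-\gamma K$ is positive definite, $Kx=ax$. In the same way, $K\tilde x=\tilde a\tilde x$ for some $\tilde a$.

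It follows that $a_{2n}\to a$, $a_{2n+1}\to\tilde a$ and $\|r_{n+1}\|/\|r_n\|\to0$. But a surviving component with a third eigenvalue $\lambda$ is multiplied by $(1-\gamma_n\lambda)(1-\tau_n\lambda)$, which is eventually bounded away from zero. This is a contradiction. □

The next bound holds whether or not the line search settles.

**Theorem 3.4.** *Let the spectrum of $K$ lie in $[m,L]$, where $0<m<L$, and put*
$$R=(L-m)\left(\frac{L}{1-\gamma_*m}+\frac{m}{1-\gamma_*L}\right)^{-1}.$$

(1) *Every iteration satisfies $\Delta(u_{n+1})\le R\,\Delta(u_n)$.*

(2) *Let $m$ and $L$ be eigenvalues. Suppose either that $\sigma\|U\|^2\le\mu$, or that $G=I$ and $\gamma_*L\sqrt{L/(L+m)}>\rho\mu$. Then some nonterminating run has equality for all $n$.*

(3) *$R>\left(\frac{L-m}{L+m}\right)^2$.*

*Proof.* Put $k=m/L$, $b_m=1-\gamma_*m$ and $b_L=1-\gamma_*L$. Define
$$\tau_*=\frac{b_m+b_L}{mb_m+Lb_L},\qquad\phi(\lambda)=(1-\gamma_*\lambda)(1-\tau_*\lambda).$$
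Then $\phi(m)=R$ and $\phi(L)=-R$. Since $\gamma_*L<1/2$, the function $\phi$ decreases strictly on $[m,L]$. For the same reason,
$$R>\frac{1-k}{(1-k/2)^{-1}+2k}. \tag{3.9}$$

(1) By (2.1), $\tau_n$ minimizes $\Delta$ along the search line. We may therefore bound $\Delta(u_{n+1})$ by replacing $\tau_n$ with any other step and using (2.2).

If $\gamma_n\le3/(2L)$, then $\gamma_*\le\gamma_n<2/L-\gamma_*$. Hence $|1-\gamma_n\lambda|\le1-\gamma_*\lambda$ on $[m,L]$, and the step $\tau_*$ gives the claim.

If $\gamma_n>3/(2L)$, then Lemma 3.1 gives $\gamma_nm<1/2$, so $k<1/3$. By (2.1) and Lemma 3.1, the step $\gamma_n$ reduces $\Delta$ at least as much as the step $3/(2L)$. Thus $\Delta(v_n)\le(1-3k/2)\Delta(u_n)$. Replacing $\tau_n$ by $2/(L+m)$ gives a further factor $(1-k)/(1+k)$. The product is at most $R$ by (3.9), because
$$\Big(1-\frac{3k}2\Big)\Big(\frac1{1-k/2}+2k\Big)\le\Big(1-\frac{3k}2\Big)\Big(1+\frac{5k}2+k^2\Big)\le1+k.$$

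(2) Take unit eigenvectors $e_m,e_L$ and put $r^\pm=\sqrt{b_L}\,e_m\pm\sqrt{b_m}\,e_L$. At $r^\pm$ the line search returns $\gamma_*$. In the first case this holds because $\gamma_*=\sigma$. In the second it follows from (3.3) and $\ell(r^\pm)^2\ge L^3/(L+m)$. By (3.2), the next step is $\tau_*$, and $r^\pm$ is mapped to $Rr^\mp$.

(3) By (3.9), $R>(1-k)/(1+3k)>(1-k)^2/(1+k)^2$. □

**Remark 3.5.** If $G=I$ and $\sigma L>\mu$, then $\gamma_*L>\rho\mu$. So the condition in (2) holds once $m$ is small enough. In the cases covered by (2), an iteration is worse in the worst case than two self-adaptive steps, which guarantee the factor in (3).

For finite spectra this slow regime is robust. On the two extreme components, $r_{n+1}\perp w_n$ shows that their ratio $s=|r_L/r_m|$ obeys
$$s_{n+1}=\frac1{\psi(\gamma_n)s_n},\qquad\psi(\gamma)=\frac{1-\gamma L}{1-\gamma m}. \tag{3.10}$$
For constant $\gamma_n$ this is an involution. Also $|\phi|<R$ at the other eigenvalues. Lemma 2.3, applied to two iterations with $\Phi$ the identity, gives an open set of starting points with $\gamma_n\equiv\gamma_*$ and rate as close to $R$ as desired.

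We turn to a line search that does not settle. Let $G=I$ and $0<\sigma L<1/2$. Fix eigenvalues $\lambda_1<\lambda_2<\lambda_3$ and put
$$b(\lambda)=1-\rho\sigma\lambda,\qquad\tilde b(\lambda)=1-\sigma\lambda,\qquad\omega=b\tilde b.$$
A subscript $i$ denotes the value at $\lambda_i$. By Lagrange interpolation, there is a monic quadratic $q$ with
$$\omega_iq(\lambda_i)=(-1)^{i-1}\theta,\qquad\text{where }\ \frac1\theta=\sum_{i=1}^3\frac1{\omega_i\prod_{j\ne i}|\lambda_i-\lambda_j|}. \tag{3.11}$$
Its roots satisfy $\lambda_1<a_-<\lambda_2<a_+<\lambda_3$.

Consider residuals with nonzero components in exactly these three eigenspaces. Up to signs and scale, such a residual is described by the logarithms of the sizes of its components. These form a point $\xi$ of the plane $\mathbb R^3/\mathbb R\mathbf 1$, where $\mathbf 1=(1,1,1)$. Let $\Phi$ be the map on this plane induced by two iterations of (3.2), the first with $\gamma_n=\rho\sigma$ and the second with $\gamma_{n+1}=\sigma$.

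**Lemma 3.6.** (1) *The map $\Phi$ has a fixed point, represented by a residual $\bar r$, at which the two self-adaptive steps are $1/a_+$ and $1/a_-$.*

(2) *Near this point, $\Phi$ is analytic and preserves area.*

(3) *Its derivative there has eigenvalues $e^{\pm i\varphi}$ with $0<\varphi<\pi$. For fixed $\rho$ and $\lambda_i$, the angle $\varphi$ is a nonconstant analytic function of $\sigma$.*

(4) *The residual $\tilde r$ that follows $\bar r$ satisfies $\ell(\tilde r)<\ell(\bar r)$.*

*Proof.* Put $t_i=\tilde b_i/b_i$, so that $1>t_1>t_2>t_3>1/2$. Let $\alpha_i=b_i|\lambda_i-a_+|$ and $\tilde\alpha_i=\tilde b_i|\lambda_i-a_-|$. Clearly $\alpha_1>\alpha_2$, and $\sigma L<1/2$ gives $\tilde\alpha_2<\tilde\alpha_3$. Since $\alpha_i\tilde\alpha_i=\theta$,
$$\alpha_1>\alpha_2>\alpha_3,\qquad\tilde\alpha_1<\tilde\alpha_2<\tilde\alpha_3. \tag{3.12}$$

(1) Define
$$z=\big(-(t_2+t_3),\ -(t_1-t_3),\ t_1+t_2\big),\qquad\tilde z_i=(-1)^{i-1}t_iz_i.$$
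Both vectors have coordinate sum zero, and $z_i$ has the sign of $\lambda_i-a_+$. Choose $\bar r$ with $(b_i\bar r_i)^2=z_i/(\lambda_i-a_+)$. Then $w=b(K)\bar r$ has Rayleigh quotient $a_+$.

The input to the next self-adaptive step is proportional to $\tilde w=\tilde b(K)(K-a_+I)w$. By (3.11),
$$\tilde w_i^2(\lambda_i-a_-)=\tilde b_i^2q(\lambda_i)z_i=\theta\tilde z_i,$$
so $\tilde w$ has Rayleigh quotient $a_-$. The two iterations therefore multiply the $i$-th component by $(-1)^{i-1}\theta/q(0)$, which fixes $\xi$.

(2) A step of fixed length is a translation in $\xi$. A self-adaptive step is the map
$$\xi_i\mapsto\xi_i+\log|\lambda_i-a|,\qquad a=\sum_jp_j\lambda_j,\qquad p_j=\frac{e^{2\xi_j}}{\sum_le^{2\xi_l}}.$$
It is analytic where $a$ differs from each $\lambda_i$. Its derivative is $I-2gf^{T}$, with
$$g_i=\frac1{\lambda_i-a},\qquad f_i=p_i(\lambda_i-a).$$
Since $f\cdot\mathbf 1=0$ and $f\cdot g=1$, this derivative is a reflection of the plane. So at each point near the fixed point, $\Phi'$ is a product of two reflections and has determinant 1.

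(3) At the fixed point, let $(f,g)$ and $(\tilde f,\tilde g)$ belong to the steps with $a=a_+$ and $a=a_-$. Then $f$ and $\tilde f$ are positive multiples of $z$ and $\tilde z$, and
$$\operatorname{tr}\Phi'=4c-2,\qquad c=(f\cdot\tilde g)(\tilde f\cdot g). \tag{3.13}$$
We must show that $0<c<1$. First,
$$z\cdot\tilde g=\frac{t_2+t_3}{a_--\lambda_1}-\frac{t_1-t_3}{\lambda_2-a_-}+\frac{t_1+t_2}{\lambda_3-a_-}>0,$$
because $t_2+t_3>t_1-t_3$ and, by (3.12), $a_--\lambda_1<\lambda_2-a_-$. Next,
$$\tilde z\cdot g=\frac{\tilde b_1(t_2+t_3)}{\alpha_1}-\frac{\tilde b_2(t_1-t_3)}{\alpha_2}+\frac{\tilde b_3(t_1+t_2)}{\alpha_3}>-\frac1{2\alpha_2}+\frac1{2\alpha_3}>0.$$
Thus $c>0$.

Both $f$ and $\tilde f$ are orthogonal to $\mathbf 1$, so the Binet–Cauchy identity gives
$$1-c=(f\times\tilde f)\cdot(g\times\tilde g)=(f_1\tilde f_2-f_2\tilde f_1)\det[\mathbf 1,g,\tilde g].$$
The signs of $f$ are $(-,-,+)$ and those of $\tilde f$ are $(-,+,+)$, so the first factor is negative. The second is
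$$\det[\mathbf 1,g,\tilde g]=\frac{(a_+-a_-)\prod_{i<j}(\lambda_j-\lambda_i)}{q(\lambda_1)q(\lambda_2)q(\lambda_3)}<0.$$
Hence $c<1$, and $\varphi=\arccos(2c-1)$ is analytic in $\sigma$.

As $\sigma\to0$, we have $z,\tilde z\to(-2,0,2)$, while $a_\pm$ tend to points strictly between the eigenvalues. So $f_2,\tilde f_2\to0$ and $c\to1$. Thus $\varphi$ is not constant.

(4) The number $\ell(r)^2$ is the mean of $\lambda_i^2$ with weights proportional to $\lambda_ir_i^2$. Passing from $\bar r$ to $\tilde r$ multiplies these weights by $\alpha_i^2$, up to a common factor. By (3.12), this lowers the mean strictly. □

To measure speed, let $\Sigma$ be the spectrum of $K$ and put
$$E=\min_{\tau,\tilde\tau\in\mathbb R}\ \max_{\lambda\in\Sigma}\ \omega(\lambda)\,|(1-\tau\lambda)(1-\tilde\tau\lambda)|.$$
This is the best contraction over two iterations that can be obtained from the line-search steps $\rho\sigma,\sigma$ and two further fixed steps chosen with full knowledge of $\Sigma$.

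**Theorem 3.7.** *Let $G=I$, let $\Sigma$ be finite with at least three points, and let $\rho\in(0,1)$. For almost every $\sigma\in(0,1/(2L))$ there is a nonempty open interval of values $\mu\in(0,1/2)$, and for each such $\mu$ a nonempty open set of starting points, for which:*

(1) *$\gamma_{2n}=\rho\sigma$ and $\gamma_{2n+1}=\sigma$ for all $n$;*

(2) *$\limsup_{n\to\infty}\|r_n\|^{1/n}<\sqrt E$;*

(3) *the run does not zigzag, and $\{\tau_n\}$ does not approach any two-periodic sequence.*

*Proof.* **Choice of three eigenvalues.** Take $\lambda_1=\min\Sigma$ and $\lambda_3=L$. Let $\lambda_2$ be an interior eigenvalue for which $\theta$ in (3.11) is largest.

The maximizer is unique for all but finitely many $\sigma$. Indeed, for two candidates, the difference of the values of $1/\theta$ is a rational function of $\sigma$. It has the form $\sum_\lambda c_\lambda/\omega(\lambda)$, with four eigenvalues $\lambda$ and coefficients that are not all zero. Its Taylor coefficients are $(1+\rho+\dots+\rho^j)\sum_\lambda c_\lambda\lambda^j$. By the Vandermonde determinant, these do not all vanish.

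For such $\sigma$ we claim that
$$|\omega(\lambda)q(\lambda)|<\theta\qquad\text{for }\lambda\in\Sigma\setminus\{\lambda_1,\lambda_2,\lambda_3\}. \tag{3.14}$$
The function $\omega q$ decreases strictly on $[\lambda_1,a_-]$, is nonpositive on $[a_-,a_+]$, and increases strictly on $[a_+,\lambda_3]$. So $\omega q<\theta$ on $(\lambda_1,\lambda_3)$. Suppose that $\omega q\le-\theta$ at another eigenvalue $\hat\lambda$, and let $\hat\theta$ be the value in (3.11) for the triple $\lambda_1,\hat\lambda,\lambda_3$. Computing the leading coefficient of $q$ from this triple gives $1\ge\theta/\hat\theta$. This contradicts the uniqueness of the maximizer, and proves (3.14).

There are finitely many triples, and a nonconstant analytic function pulls null sets back to null sets. By Lemma 3.6(3), $\varphi$ is therefore Diophantine for almost every $\sigma$. Fix such a $\sigma$.

**Proof of (1).** By Lemma 3.6(4), the inequalities
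$$\sigma\max\{\ell(\tilde r),\rho\,\ell(\bar r)\}<\mu<\sigma\,\ell(\bar r)$$
define a nonempty subinterval of $(0,1/2)$. For these $\mu$, (3.3) shows that the line search returns $\rho\sigma$ near $\bar r$ and $\sigma$ near $\tilde r$.

Centre $\xi$ at the fixed point, and let $y$ list the remaining components divided by the first one. Near the origin, two iterations of Algorithm 1 define a smooth map $\Psi(\xi,y)$, which restricts to $\Phi$ on $y=0$. By (3.14), it contracts $y$. By Lemmas 2.2 and 3.6, the origin is stable for $\Phi^{\pm1}$. Also $\Phi'(0)$ is conjugate to a rotation, so Lemma 2.3 applies.

Choose $V$ so small that, for $\xi\in V$ and small $y$, the line search behaves as above and the reciprocals of the two self-adaptive steps lie in $(\lambda_2,\lambda_3)$ and $(\lambda_1,\lambda_2)$. We also require that $0$ is the only fixed point of $\Phi$ in $V$. This is possible because $1$ is not an eigenvalue of $\Phi'(0)$.

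Lemma 2.3 gives a nonempty open set of residuals for which $y_n\to0$ and $\xi_n$ stays in a compact subset of $V\setminus\{0\}$. Its preimage under $U$ is the required set of starting points.

**Proof of (2).** Every polynomial $P$ of degree at most 2 with $P(0)=1$ satisfies
$$1=\sum_{i=1}^3l_iP(\lambda_i),\qquad l_i=\prod_{j\ne i}\frac{\lambda_j}{\lambda_j-\lambda_i}.$$
The signs of the $l_i$ are $(+,-,+)$. Put $1/E_0=\sum_i|l_i|/\omega_i$ and $\nu_i=E_0|l_i|/\omega_i$. Then $\sum_i\nu_i=1$ and
$$\sum_i\nu_i\,\omega_i|P(\lambda_i)|\ge E_0, \tag{3.15}$$
with equality when the values $P(\lambda_i)$ have signs $(+,-,+)$. So $E\ge E_0$. Taking $P=q/q(0)$ and using (3.14), we obtain $E=E_0=\theta/q(0)$.

Let $\pi_{n,i}=\omega_i|(1-\tau_{2n}\lambda_i)(1-\tau_{2n+1}\lambda_i)|$. By the choice of $V$, equality holds in (3.15) for these steps. Hence
$$\prod_i\pi_{n,i}^{\nu_i}\le\sum_i\nu_i\pi_{n,i}=E. \tag{3.16}$$
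The left side is a continuous function of $(\xi_n,y_n)$. On $y=0$ it equals $E$ only if the three multipliers coincide, that is, only at a fixed point of $\Phi$. By compactness, it is at most some $E'<E$ for all large $n$.

Since $\xi_n$ and $y_n$ are bounded, $\|r_{2n}\|$ is comparable to $\prod_i|r_{2n,i}|^{\nu_i}$. Therefore $\|r_{2n}\|=O\big((E')^n\big)$. The step sizes are bounded, so the same estimate holds for $\|r_{2n+1}\|$.

**Proof of (3).** The middle component of $r_{2n}/\|r_{2n}\|$ is bounded away from zero and changes sign at each $n$. So the run does not zigzag.

Suppose that $\tau_{2n}$ and $\tau_{2n+1}$ converge. The three components stay comparable, so the three sequences $\pi_{n,i}$ have the same limit. By (3.16) this limit is $E$, contrary to $E'<E$. □

With $m=\min\Sigma$ and $k=m/L$, the Chebyshev polynomial of degree 2 gives
$$\sqrt E\le\frac{1-k}{\sqrt{1+6k+k^2}}=1-4k+O(k^2).$$
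In comparison, with $g=\gamma_*L$,
$$R=1-\Big(1+g+\frac1{1-g}\Big)k+O(k^2),$$
and the coefficient of $k$ here lies between $2$ and $7/2$.

For two eigenvalues, $E=0$. The alternation then gives superlinear convergence, as it does for the method of [4].

**Proposition 3.8.** *Let $G=I$, $\Sigma=\{m,L\}$ and $\sigma m<\mu<\sigma L<1$. If the ratio $s_0=|r_{0,L}/r_{0,m}|$ is finite and large enough, then the line search never settles, and $\|r_n\|=O(e^{-cn^2})$ for some $c>0$.*

*Proof.* By (3.3), $\gamma_n\le\rho\sigma$ when $s_n$ is large, and $\gamma_n=\sigma$ when $s_n$ is small. The function $\psi$ in (3.10) is positive and strictly decreasing on $[0,\sigma]$. By induction, $s_{2n+2}\ge s_{2n}\,\psi(\rho\sigma)/\psi(\sigma)$. So $s_{2n}$ and $1/s_{2n+1}$ grow at least geometrically. With $\hat s=\psi(\gamma_n)s_n$, (3.2) gives
$$\|r_{n+1}\|=\frac{\tau_n(L-m)}{\hat s+1/\hat s}\,\|w_n\|\le\frac{L-m}{m(\hat s+1/\hat s)}\,\|r_n\|.$$
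Multiplying these inequalities proves the claim. □

## 4. A numerical example

The numbers below come from the closed formulas of Sect. 3. Let
$$C=Q=\mathbb R^3,\qquad A=\operatorname{diag}(0,1,\sqrt2),\qquad B=I,\qquad G=I,$$
so that $K=\operatorname{diag}(1,2,3)$. Take $\sigma=2$, $\rho=1/2$ and $\mu=0.3$. Three regimes coexist for these parameters.

First, $\gamma_*=1/16$, and Theorem 3.4(2) applies with $R=65/144$.

Second, apply Lemma 3.6 to the steps $1/16$ and $1/8$. It gives
$$a_\pm=\frac{258\pm\sqrt{8709}}{133},\qquad E=\frac{91}{928},\qquad\bar r\approx(1,\ 0.5444,\ 2.5907)$$
up to scale. Here $\ell(\bar r)\approx2.91$ and $\ell(\tilde r)\approx2.08$. So the line search, started from $\sigma=2$, does return $1/16$ and $1/8$.

The trace (3.13) is approximately $1.0295$ and lies in $\mathbb Q(\sqrt{8709})$. If $e^{i\varphi}$ were a root of unity, a trace of degree at most 2 would be one of
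$$0,\quad\pm1,\quad\pm2,\quad\pm\sqrt2,\quad\pm\sqrt3,\quad(\pm1\pm\sqrt5)/2.$$
So $e^{i\varphi}$ is an algebraic number of modulus 1 that is not a root of unity. For such a number, Baker's theorem [2, Theorem 3.1] gives $|e^{in\varphi}-1|\ge n^{-N}$ for some $N$ and all $n\ge2$. Hence $\varphi$ is Diophantine, and the proof of Theorem 3.7 applies.

Third, steps larger than $1/4$ are always rejected. So Proposition 3.8 applies, with $\sigma=1/4$, to residuals whose middle component is zero.

**Table 1.** Three regimes of Algorithm 1 on one problem

| Initial residual | Line-search steps | Asymptotic factor per iteration |
|---|---|---|
| $(\sqrt{13},0,\sqrt{15})$ | always $1/16$ | $65/144\approx0.451$ |
| an open set near $\bar r$ | $1/16$ and $1/8$ in turn | less than $\sqrt{91/928}\approx0.313$ |
| $(\varepsilon,0,1)$, small $\varepsilon>0$ | $1/16$ and $1/4$ in turn | $0$ |

## 5. Conclusion

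For $\beta_n=2$ and inactive constraints, the line search of [8] can break the two-cycle of the self-adaptive step only by changing its value infinitely often. A constant line-search step preserves the two-cycle and can realize the worst-case rate. For $G=I$ and suitable parameters, an alternating line search can hold the iteration near an elliptic cycle. There it is faster than with the best two-periodic choice of the second step.

We have not classified all runs whose line search does not settle. The cases of active constraints and of $\beta_n\ne2$, in which the second step is in general not exact, also remain open here.
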